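\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\inlaw}{\overset{\mathcal L}{=}}
\newcommand{\isdef}{\overset{\rm def}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Bayes's postulate]{Bayes's postulate on a finite sample space: Exchangeable sequences with uniform sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all infinite exchangeable sequences with values in a finite set of vectors such that, for infinitely many $n$, all possible values of the sum of the first $n$ terms are equally likely. In suitable coordinates, they consist of independent blocks of multinomial counts with uniform priors. It follows that products of projective spaces are the only compact toric manifolds with a torus-invariant regular quantization.
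\end{abstract}

\keywords{Bayes's postulate, Exchangeability, Prior predictive distribution, Pearson IV distribution, Lattice polytopes, Mellin transform, Regular quantization}

\subjclass[2020]{60G09, 62E10, 62F15, 52B20, 53D50}

\maketitle

\section{Bayes's postulate}\label{sec:postulate}

In the scholium to his essay, Bayes \cite{Bayes} justified the uniform prior by a statement about observable quantities: before $n$ trials are made, the $n+1$ possible numbers of successes should be equally likely (see Stigler \cite{Stigler}). The same property is hidden in the Bayesian model with which Devroye and Hill \cite{DH} close their study of the Pearson IV distribution. The Pearson IV normalization constant contains the same complex gamma function as the convolved hyperbolic secant density
$$
H(x,n)=\frac{2^{n-2}}{\pi\Gamma(n)}\left|\Gamma\left(\frac{n+ix}{2}\right)\right|^2,
$$
and this function cancels when the sampling density is integrated over the mean parameter:
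\begin{equation}\label{eq:pearson}
\int_{\RR} H(x,n)\,\frac{e^{x\arctan(\mu)}}{(1+\mu^2)^{n/2}}\,d\mu=\frac{1}{n-1},
\qquad x\in\RR,\ n>1.
\end{equation}
Thus, one prior makes the predictive law of the sum flat at every sample size $n>1$.

Which models allow this? For natural exponential families on the line, a short argument leads to the six families of Morris \cite{Morris}. In this paper we answer the question for all finite sample spaces, in every dimension, assuming only exchangeability.

Let $A$ be a finite set of at least two vectors, let $X_1,X_2,\ldots$ be an infinite exchangeable sequence with values in $A$, and set $S_n=X_1+\cdots+X_n$. The set of possible values of $S_n$ is
$$
A_n\isdef\{a_1+\cdots+a_n : a_1,\ldots,a_n\in A\}.
$$
\emph{Bayes's postulate} at sample size $n$ states that
\begin{equation}\label{eq:bayes}
\PROB\{S_n=x\}=\frac{1}{|A_n|},\qquad x\in A_n.
\end{equation}
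The differences of elements of $A$ generate a group isomorphic to some $\ZZ^d$, and \eqref{eq:bayes} is unaffected by translations and group isomorphisms. We may therefore take $A\subset\ZZ^d$, with differences that generate $\ZZ^d$. A \emph{change of coordinates} is an affine bijection of $\ZZ^d$.

Write $\Delta_d=\{u\in[0,\infty)^d: u_1+\cdots+u_d\le1\}$. To obtain a \emph{Bayes--Laplace sequence of type $(k,d)$}, draw $U$ uniformly from $\Delta_d$. Given $U$, let the terms be independent multinomial vectors with $k$ trials and cell probabilities $U_1,\ldots,U_d,1-\sum_i U_i$, with the last count omitted.

\begin{theorem}\label{main}
Let $A\subset\ZZ^d$, $d\ge1$, be a finite set whose differences generate $\ZZ^d$, and let $X_1,X_2,\ldots$ be an infinite exchangeable sequence with values in $A$. Assume that \eqref{eq:bayes} holds for infinitely many $n$. Then, after a change of coordinates,
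\begin{equation}\label{eq:product}
A=\left(k_1\Delta_{d_1}\times\cdots\times k_m\Delta_{d_m}\right)\cap\ZZ^d
\end{equation}
for some positive integers $k_j,d_j$, and the $m$ blocks of coordinates form independent Bayes--Laplace sequences of types $(k_j,d_j)$. Conversely, these sequences satisfy \eqref{eq:bayes} for all $n$.
\end{theorem}

So the postulate determines the sample space, the sampling model and the prior. We stress two features of the statement:
\begin{enumerate}
\item[(i)] No parametric model is assumed, and $S_n$ is not assumed to be sufficient.
\item[(ii)] Nothing is assumed about the prior or about the shape of $A$.
\end{enumerate}
The theorem is classical when the points of $A$ are affinely independent. We are not aware of an earlier classification for general $A$.

Section \ref{sec:BL} reviews the classical case and related work. Sections \ref{sec:polytope}--\ref{sec:law} contain the proof. By de Finetti's theorem, the sequence is governed by a random generating polynomial. We evaluate that polynomial at points with negative coordinates and find that it is very often close to zero. This forces a factor of the highest possible multiplicity, which splits the convex hull of $A$ into a product. Section \ref{sec:together} collects the consequences, and Section \ref{sec:line} returns to \eqref{eq:pearson}.

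\section{Bayes--Laplace sequences}\label{sec:BL}

For a Bayes--Laplace sequence of type $(k,d)$, the sum $S_n$ is multinomial with $kn$ trials given $U$. With $x_0=kn-\sum_{i\ge1}x_i$, Dirichlet's integral gives
\begin{equation}\label{eq:dirichlet}
\PROB\{S_n=x\}=\frac{(kn)!}{x_0!\cdots x_d!}\times\frac{d!\,x_0!\cdots x_d!}{(kn+d)!}=\binom{kn+d}{d}^{-1}.
\end{equation}
Independent blocks preserve uniformity, so this proves the converse part of Theorem \ref{main}. It also shows that the usual two-step generator for the prior predictive law returns a uniform lattice point. With a uniformly fast binomial generator (Devroye \cite{Devroye}), its expected time is bounded in $n$.

\begin{algorithm}[H]
\caption{A uniform lattice point from the prior predictive law}\label{alg}
\begin{algorithmic}[1]
\For{$j=1,\ldots,m$}
\State draw $U^{(j)}$ uniformly from $\Delta_{d_j}$ \Comment{this step does not involve $n$}
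\State draw $Y^{(j)}$ from the multinomial law with $k_jn$ trials and probabilities $U^{(j)}$
\EndFor
\State \textbf{return} $(Y^{(1)},\ldots,Y^{(m)})$ \Comment{uniform on $A_n$, with $A$ as in \eqref{eq:product}}
\end{algorithmic}
\end{algorithm}

\begin{remark}
\textsc{the classical case.} If the points of $A$ are affinely independent, then $S_n$ records the whole frequency table, and \eqref{eq:bayes} is Johnson's combination postulate (see Zabell \cite{Zabell}). It prescribes all moments of the prior, and hence the prior itself. For two outcomes, this observation is due to Murray \cite{Murray}. For any other $A$, the postulate prescribes only certain sums of moments. $\square$
\end{remark}

\begin{remark}\label{rem:quant}
\textsc{regular quantization.} For exponential families, the postulate has a counterpart in complex geometry. There, a quantization is called regular when the Bergman densities of all large powers of the line bundle are constant. The notion goes back to Cahen, Gutt and Rawnsley \cite{CGR}. Homogeneous quantizations are regular, and it is natural to ask whether there are other compact examples. The closest result that we know of is due to Arezzo, Loi and Zuddas \cite{ALZ}, who rule out the non-homogeneous toric K\"ahler--Einstein manifolds of dimension at most four. Corollary \ref{toric} below settles the torus-invariant toric case in all dimensions, without an Einstein condition. $\square$
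\end{remark}

\section{The polytope of possible values}\label{sec:polytope}

The hypotheses of Theorem \ref{main} are in force until the end of Section \ref{sec:law}. Let $P$ be the convex hull of $A$. By de Finetti's theorem, there is a random probability vector $p=(p_a)_{a\in A}$ such that, given $p$, the $X_i$ are i.i.d.\ with law $p$. Writing $t^a=t_1^{a_1}\cdots t_d^{a_d}$, we have
$$
\EXP\{t^{S_n}\}=\EXP\{g(t)^n\},\qquad\text{where}\quad g(t)\isdef\sum_{a\in A}p_at^a.
$$

\begin{lemma}\label{smooth}
\leavevmode
\begin{enumerate}
\item[(i)] The postulate \eqref{eq:bayes} holds for all large $n$.
\item[(ii)] For each vertex $v$ of $P$, there is a basis $\B_v\subset A-v$ of $\ZZ^d$ such that every element of $A-v$ is a nonnegative integer combination of $\B_v$.
\item[(iii)] $A_n=nP\cap\ZZ^d$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use Hilbert series, as in Khovanskii \cite{Khovanskii}. Applied to the algebra generated by the monomials $yt^a$, $a\in A$, the Hilbert--Serre theorem gives
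$$
\sum_{n\ge0}y^n\sum_{x\in A_n}t^x=\frac{\sum_{j,w}c_{j,w}\,y^jt^w}{\prod_{a\in A}(1-yt^a)},
$$
with a finite sum in the numerator. Let $n_0$ be its degree in $y$. For any polynomial $f$ and $n\ge n_0$,
$$
\sum_{x\in A_n}f(x)=\sum_{j,w}c_{j,w}\sum_{\alpha}f\Big(w+\sum_a\alpha_aa\Big),
$$
where $\alpha$ runs over the vectors of nonnegative integers with sum $n-j$. This is a polynomial in $n$. In particular, $|A_n|=N(n)$ for $n\ge n_0$, where $N$ is a polynomial. Its degree is $d$, because $\binom{n+d}{d}\le|A_n|=O(n^d)$. By exchangeability, $\EXP\{f(S_n)\}$ is a polynomial in $n$ as well. The identity
$$
N(n)\,\EXP\{f(S_n)\}=\sum_{x\in A_n}f(x)
$$
holds for infinitely many $n$, and therefore for all $n\ge n_0$. As $f$ is arbitrary, (i) follows.

(ii) Consider the additive monoid generated by $A-v$. Call a nonzero element irreducible if it is not a sum of two nonzero elements. Since $v$ is a vertex, some linear functional is positive on all nonzero elements of $A-v$. Hence the irreducible elements generate the monoid. They form a subset $\B_v$ of $A-v$ that generates the group $\ZZ^d$.

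We have $S_n=nv$ only if all terms equal $v$. For $b\in\B_v$, we have $S_n=nv+b$ only if one term equals $v+b$ and the others equal $v$. Thus, for large $n$,
\begin{equation}\label{eq:vertex}
\EXP\{p_v^n\}=\frac{1}{N(n)},\qquad n\,\EXP\{p_v^{n-1}p_{v+b}\}=\frac1{N(n)}.
\end{equation}
Summing over $b$,
$$
\frac{|\B_v|}{nN(n)}\le\EXP\{p_v^{n-1}(1-p_v)\}=\frac1{N(n-1)}-\frac1{N(n)}.
$$
So $|\B_v|\le n\,(N(n)/N(n-1)-1)$, which tends to $d$. A generating set of $\ZZ^d$ with at most $d$ elements is a basis.

(iii) Write $x\in nP\cap\ZZ^d$ as $\sum_w\lambda_ww$, a sum over vertices with $\lambda_w\ge0$ and $\sum_w\lambda_w=n$. Choose $v$ with $\lambda_v\ge n/|A|$. Then
$$
x-nv=\sum_{w\ne v}\lfloor\lambda_w\rfloor(w-v)+y,
$$
where $y$ is a lattice point of bounded length in the cone spanned by $\B_v$. Hence $y$ is a sum of at most $c$ elements of $\B_v$, with $c$ independent of $n$ and $x$. For $n\ge c|A|$, we have written $x-nv$ as a sum of at most $n-\lambda_v+c\le n$ elements of $A-v$. Therefore, $x\in A_n$. The other inclusion is clear.
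\end{proof}

A lattice polytope is \emph{smooth} if its cone at each vertex is spanned by a basis of the lattice. Lemma \ref{smooth} says that $P$ is smooth and that $N$ is its Ehrhart polynomial. Recall that the Ehrhart polynomial counts the lattice points in the dilates of a lattice polytope, that its degree is the dimension, and that its value at zero is one \cite{BR}.

For a facet $F$, let $\ell_F$ be the affine function that vanishes on $F$, is nonnegative on $P$, and maps $\ZZ^d$ onto $\ZZ$. We call $\max_P\ell_F$ the \emph{width} for $F$, and set
$$
k\isdef\max_F\max_P\ell_F.
$$
Choose a vertex on a facet with width $k$, move it to the origin, and use its basis $\B_v$ as the standard basis. The coordinates are then the functions $\ell_F$ of the facets through the origin. After reordering them,
\begin{equation}\label{eq:coords}
0\text{ is a vertex of }P,\qquad P\subset[0,k]^d,\qquad\max_Px_1=k.
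\end{equation}
In particular, $g$ is a polynomial of degree at most $k$ in each variable.

\section{The Mellin transform}\label{sec:mellin}

Call $t\in(\RR\setminus\{0\})^d$ \emph{generic} if $t^b\ne1$ for all vertices $v$ and all $b\in\B_v$. For such $t$ and $z\in\CC$, define
$$
R_v(t)=\prod_{b\in\B_v}\frac1{1-t^b},\qquad \Phi(z,t)=\sum_v|t^v|^z\,R_v(t).
$$
Here and below, $v$ runs over the vertices of $P$.

\begin{lemma}\label{brion} (Brion \cite{Brion}; see also \cite{BR}).
For a smooth lattice polytope $P$, generic $t$ and integers $n\ge1$,
$$
\sum_{x\in nP\cap\ZZ^d}t^x=\sum_vt^{nv}R_v(t).
$$
\end{lemma}

This lets us replace the sample size by a complex variable.

\begin{lemma}\label{mellin}
For generic $t$, every vertex $v$, and $\re z>0$,
\begin{equation}\label{eq:mellin}
N(z)\,\EXP\{|g(t)|^z\}=\Phi(z,t),\qquad N(z)\,\EXP\{p_v^z\}=1.
\end{equation}
If $t$ has positive coordinates, then the first identity holds for all $z\in\CC$. Furthermore, $p_v>0$ almost surely, and $\EXP\{p_v^{-\epsilon}\}<\infty$ for some $\epsilon>0$.
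\end{lemma}

\begin{proof}
By Lemmas \ref{smooth} and \ref{brion} and by \eqref{eq:vertex}, both identities hold at all large even integers. Let $M=\max(1,\max_{a\in A}|t^a|)$. In each identity, the difference of the two sides, divided by $(1+z)^dM^z$, is bounded and analytic for $\re z>0$. Its zeros violate the Blaschke condition, so it vanishes. If $t$ is positive, then $g(t)\ge\min_at^a>0$, and both sides of the first identity are entire.

Letting $z\downarrow0$ gives $\PROB\{p_v>0\}=1/N(0)=1$. The Laplace transform of $-\log p_v$ is $1/N(z)$, which is analytic near zero. By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point. Hence the transform converges at some $-\epsilon<0$.
\end{proof}

We will use the following \emph{separation principle} twice. Suppose that a finite sum $\sum_jt^{c_j}Q_j(t)$, with $c_j\in\CC^d$ and rational functions $Q_j$, vanishes on a nonempty open subset of $(0,\infty)^d$. Then the terms whose exponents $c_j$ lie in $\ZZ^d$ sum to zero by themselves. To see this, clear the denominators and use the linear independence of the functions $t^c$, $c\in\CC^d$.

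\section{A root of the Ehrhart polynomial}\label{sec:root}

\begin{lemma}\label{root}
$N(-1/k)=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{mellin}, for generic positive $t$, each root of $N$ is a zero of $\Phi(\cdot,t)$ of at least the same multiplicity. Let $-r$ be a root. Then $\sum_vt^{-rv}R_v(t)=0$. Since $R_0\ne0$, the separation principle yields a vertex $v\ne0$ with $rv\in\ZZ^d$. In particular, $r$ is real. It is positive, because $N(0)=1$ and, by \eqref{eq:mellin}, $N$ has no positive roots. As $v\in[0,k]^d$, we conclude that $r\ge1/k$.

Assume that all $d$ roots are smaller than $-1/k$. Write $x=(x_1,x')$ for vectors in $\RR^d$. Fix a positive $t'$ such that $t=(t_1,t')$ is generic for large $t_1$, and let $t_1\to\infty$ with $\re z<-1/k$. The term of $v$ in $\Phi(z,t)$ is $O(t_1^{\,c})$, where
$$
c=v_1\re z-\sum_{b\in\B_v}\max(b_1,0).
$$
There are three cases.
\begin{enumerate}
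\item[(i)] If $v_1=k$, then $c\le k\re z<-1$.
\item[(ii)] If $0<v_1<k$, then $v$ does not maximize $x_1$ on $P$. So some $b\in\B_v$ has $b_1\ge1$, and again $c<-1$.
\item[(iii)] If $v$ lies on the facet $F=P\cap\{x_1=0\}$, then one element of $\B_v$ has the form $(1,w_v)$, and the others have first coordinate zero.
\end{enumerate}
Therefore, locally uniformly on $\re z<-1/k$,
$$
-t_1\Phi(z,t)\to\Psi(z,t')\isdef\sum_{v\in F}(t')^{zv'-w_v}\prod_{b\in\B_v:\,b_1=0}\frac1{1-(t')^{b'}}.
$$
The derivatives in $z$ converge as well, so $\Psi(\cdot,t')$ vanishes at the roots of $N$, with multiplicities. For $d=1$, this is impossible, as $\Psi=1$.

For $d\ge2$, put $t'=(e^{s\eta_2},\ldots,e^{s\eta_d})$, where $\eta$ is orthogonal to none of the vectors $b'$ in the products, and expand $\Psi$ in a Laurent series at $s=0$. Each product has a pole of order $d-1$. Thus, the constant term is a polynomial $\widetilde N(z)$ of degree at most $d-1$, whose coefficient of $z^{d-1}$ does not depend on the vectors $w_v$. If these vectors were all zero, then Lemma \ref{brion}, applied to $F$, would identify $\widetilde N$ with the Ehrhart polynomial of $F$. Hence $\widetilde N$ has degree exactly $d-1$. But it inherits $d$ zeros from $\Psi$, which is a contradiction.
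\end{proof}

For positive $t$, this root is cancelled by a zero of $\Phi$. The cancellation cannot persist for all choices of signs.

\begin{lemma}\label{diverge}
There is a compact interval $I$ such that
$$
\EXP\int_{I^d}|g(t)|^{-s}\,dt=\infty\qquad\text{for all }s>1/k.
$$
\end{lemma}

\begin{proof}
Suppose that $\Phi(-1/k,t)=0$ for all generic $t$. For $\sigma\in\{-1,1\}^d$ and positive $\tau$, let $\sigma\tau$ be the coordinatewise product. Then $\sum_v\tau^{-v/k}R_v(\sigma\tau)=0$. By \eqref{eq:coords}, the vertices in $k\ZZ^d$ have the form $k\delta$ with $\delta\in\{0,1\}^d$. Summing over these vertices only, the separation principle gives
$$
\sum_\delta\tau^{-\delta}R_{k\delta}(\sigma\tau)=0.
$$
This is an identity of rational functions, so we may substitute $\tau=\sigma t$:
$$
\sum_\delta\sigma^\delta\,t^{-\delta}R_{k\delta}(t)=0.
$$
Averaging over $\sigma$ removes every term but $\delta=0$ and leaves $R_0(t)=0$, which is false.

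Hence $\Phi(-1/k,t)\ne0$ on a nonempty bounded open set of generic points. Take $t$ in this set. If $\EXP\{|g(t)|^{-s}\}$ were finite for some $s>1/k$, then the first identity in \eqref{eq:mellin} would extend analytically to $\re z>-s$. Lemma \ref{root} would then give $\Phi(-1/k,t)=0$. It remains to choose $I$ so that $I^d$ contains the open set.
\end{proof}

\section{Negative moments of a random polynomial}\label{sec:negative}

We now show that the divergence in Lemma \ref{diverge} can only be caused by a $k$-th power. Two standard inequalities are needed.

\begin{lemma}\label{vdc} (The sublevel estimate of van der Corput type; see Carbery, Christ and Wright \cite{CCW}).
If a smooth real function $f$ satisfies $|f^{(j)}|\ge\rho>0$ on an interval, where $j\ge1$, then the part of the interval on which $|f|\le\epsilon$ has measure at most $C_j(\epsilon/\rho)^{1/j}$.
\end{lemma}

\begin{lemma}\label{loj} (\L{}ojasiewicz; see Corollary 2.6.7 in \cite{BCR}).
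Let $u$ and $w$ be continuous semialgebraic functions on a compact semialgebraic set. If $w$ vanishes wherever $u$ does, then $|u|\ge c|w|^\beta$ for some $c,\beta>0$.
\end{lemma}

Let $f(x)=\sum_{j=0}^k\binom kja_jx^j$ be a polynomial with coefficients $a_j\in\RR^M$. We write $|f(x)|$ for the Euclidean norm of its value, and $\|f\|$ for the Euclidean norm of the list of coefficients $\binom kja_j$. Let $D(f)$ be the sum of the squares of the $2\times2$ minors of the matrix with rows
$$
(a_0,\ldots,a_{k-1})\quad\text{and}\quad(a_1,\ldots,a_k).
$$
These rows are linearly dependent if and only if $f(x)=a\,(\alpha_1x+\alpha_0)^k$ for a vector $a$ and scalars $\alpha_0,\alpha_1$. This equivalence holds over every field of characteristic zero. In the next two lemmas, $k$ may be any positive integer.

\begin{lemma}\label{gauss}
Let the coefficients of $f$ be vectors of real polynomials in further variables $y$. If $f$ depends on $x$ and $D(f)$ vanishes identically in $y$, then there is an irreducible polynomial $G(x,y)$, of degree one in $x$, such that $G^k$ divides every component of $f$.
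\end{lemma}

\begin{proof}
All minors vanish, so $f=a\,(\alpha_1x+\alpha_0)^k$ over $\RR(y)$, with $\alpha_1\ne0$. Rescale so that $\alpha_0$ and $\alpha_1$ are coprime polynomials, and apply Gauss's lemma to $G=\alpha_1x+\alpha_0$.
\end{proof}

\begin{lemma}\label{onevar}
Fix $k$, $M$ and a compact interval $I$. The following bounds hold for $f\ne0$, with constants that depend on neither $f$ nor $s$.
\begin{enumerate}
\item[(i)] For $0<s<1/k$,
$$
\int_I|f(x)|^{-s}\,dx\le\frac{C\|f\|^{-s}}{1-ks}.
$$
\item[(ii)] If $k\ge2$, then for each $\gamma>0$ there is an $s_\gamma>1/k$ such that, for $0<s\le s_\gamma$,
$$
\int_I|f(x)|^{-s}\,dx\le C_\gamma\|f\|^{4\gamma-s}D(f)^{-\gamma}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity, assume that $\|f\|=1$. Let $\lambda(\epsilon)$ be the measure of $\{x\in I:|f(x)|\le\epsilon\}$, so that
\begin{equation}\label{eq:layer}
\int_I|f(x)|^{-s}\,dx\le|I|+s\int_0^1\epsilon^{-s-1}\lambda(\epsilon)\,d\epsilon.
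\end{equation}
For $1\le l\le k$, set $\rho_l=\min_{x\in I}\max_{0\le j\le l}|f^{(j)}(x)|$. We can cover $I$ by a bounded number of intervals, on each of which a fixed component of a fixed $f^{(j)}$, $j\le l$, has absolute value at least $\rho_l/\sqrt M$. If $\epsilon<\rho_l/\sqrt M$, the intervals with $j=0$ contribute nothing to $\lambda(\epsilon)$, and Lemma \ref{vdc} applies to the others. Thus,
$$
\lambda(\epsilon)\le C(\epsilon/\rho_l)^{1/l},
$$
a bound that is trivial for larger $\epsilon$. By compactness, $\rho_k$ is bounded away from zero. So $\lambda(\epsilon)\le C\epsilon^{1/k}$, and \eqref{eq:layer} gives (i).

If $\rho_{k-1}=0$, then $f=a\,(x-x_0)^k$ for some $x_0$, and $D(f)=0$. Lemma \ref{loj} on the sphere $\|f\|=1$ therefore gives $\lambda(\epsilon)\le CD(f)^{-\beta}\epsilon^{1/(k-1)}$ for some $\beta>0$. Choose $\theta\in(0,1)$ with $\beta\theta\le\gamma$. Since $D$ is bounded on the sphere, a weighted geometric mean of our two bounds yields
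$$
\lambda(\epsilon)\le C_\gamma D(f)^{-\gamma}\,\epsilon^{\frac{1-\theta}{k}+\frac{\theta}{k-1}}.
$$
The last exponent exceeds $1/k$. Take $s_\gamma$ strictly between the two, and use \eqref{eq:layer}.
\end{proof}

\begin{lemma}\label{summand}
There are lattice polytopes $Q\ne\{0\}$ and $Q'$, both containing $0$, such that $P=kQ+Q'$.
\end{lemma}

\begin{proof}
For $k=1$, take $Q=P$ and $Q'=\{0\}$. Let $k\ge2$, and suppose that no such decomposition exists. Take $I$ from Lemma \ref{diverge}. In the integrals below, all remaining variables range over $I$.

Let $g_i(t_{i+1},\ldots,t_d)$ be the vector of coefficients of $g$, viewed as a polynomial in $t_1,\ldots,t_i$. Thus, $g_0=g$ and $|g_d|=|p|$. As a polynomial in $t_i$, the vector $g_{i-1}$ has norm $|g_i|$. Set $D_i=D(g_{i-1})$. This is a polynomial in $p$ and $t_{i+1},\ldots,t_d$.

Take any probability vector $p$ on $A$ with $p_v>0$ at all vertices. Then the Newton polytope of $g$, that is, the convex hull of its exponents, is $P$. In particular, $g$ depends on $t_i$. If $D_i$ vanished identically in $t$, then Lemma \ref{gauss} would give $g=G^kG'$ with $G$ nonconstant. Both $G$ and $G'$ would have nonzero constant terms, because $g(0)=p_0>0$. Newton polytopes add under multiplication, so we would obtain a decomposition $P=kQ+Q'$ of the excluded kind.

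Thus, the norm $\|D_i\|$ of the coefficients of $D_i$, as a polynomial in $t$, vanishes only when $\prod_vp_v=0$. Lemma \ref{loj} on the simplex of probability vectors gives
$$
\|D_i\|\ge c\prod_vp_v^{\,\beta}.
$$
Applying Lemma \ref{onevar}(i), with $4k$ in place of $k$, to one variable at a time, we have $\int D_i^{-\gamma}\le C\|D_i\|^{-\gamma}$ for $0<\gamma<1/(4k)$. By Lemma \ref{mellin} and H\"older's inequality,
\begin{equation}\label{eq:Di}
\EXP\int D_i^{-\gamma}<\infty\qquad\text{for all small }\gamma>0.
\end{equation}

We claim that for each $i$ there is an $s_i>1/k$ with $\EXP\int|g_i|^{-s_i}<\infty$. This holds for $i=d$, since $|p|\ge|A|^{-1/2}$. Assume it for some $i\ge1$. Choose conjugate exponents $q,q'>1$ with $q/k<s_i$. Then choose $\gamma>0$ such that \eqref{eq:Di} holds for $\gamma q'$, and finally $s\in(1/k,s_\gamma]$ with $sq\le s_i$. As $|g_i|$ is bounded, Lemma \ref{onevar}(ii) gives
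$$
\EXP\int|g_{i-1}|^{-s}\le C\,\EXP\int|g_i|^{-s}D_i^{-\gamma}
\le C\left(\EXP\int|g_i|^{-sq}\right)^{1/q}\left(\EXP\int D_i^{-\gamma q'}\right)^{1/q'}<\infty.
$$
This proves the claim for $i-1$. The case $i=0$ contradicts Lemma \ref{diverge}.
\end{proof}

\begin{remark}
\textsc{the exponent $1/k$.} In algebraic geometry, $1/k$ is known as the global log canonical threshold of the polarized toric variety of $P$; see Blum and Jonsson \cite{BJ}. This suggested looking for a $k$-th power, although the proof does not use that theory. $\square$
\end{remark}

\section{Splitting the polytope}\label{sec:split}

\begin{lemma}\label{split}
After a change of coordinates, $P=k_1\Delta_{d_1}\times\cdots\times k_m\Delta_{d_m}$.
\end{lemma}

\begin{proof}
Write $P=kQ+Q'$ as in Lemma \ref{summand}. For each facet $F$, the length of the interval $\ell_F(P)$ is $k$ times that of $\ell_F(Q)$ plus that of $\ell_F(Q')$. These lengths are integers, and the first is at most $k$. So either $\ell_F$ is constant on $Q$, or it is constant on $Q'$ and $\ell_F(Q)$ has length one.

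Apply this to the coordinate functions, and let $J\ne\emptyset$ index those that are not constant on $Q$. The coordinates in $J$ vanish on $Q'$, and the others vanish on $Q$. Hence $P=kQ\times Q'$, with $Q\subset\RR^J$ and $Q'\subset\RR^{J^c}$. Moreover, $Q$ is smooth and has width one for each of its facets.

The shape of $Q$ is now a special case of a theorem of Kaibel and Wolff \cite{KW}, and can be found directly. The polytope $Q\subset[0,1]^J$ has $0$ and the unit vectors among its vertices. For a facet that misses $0$, the function $\ell_F$ equals one at $0$, and zero or one at each unit vector. It therefore has the form $1-\sum_{i\in J_F}x_i$. The $i$-th unit vector lies on exactly $|J|$ facets, of which $|J|-1$ pass through $0$. So $i$ belongs to exactly one set $J_F$. These sets partition $J$, and $Q$ is a product of standard simplices.

If $J^c\ne\emptyset$, project the sequence onto the coordinates in $J^c$. The projection is exchangeable, and for large $n$ its sums are uniform on their set of possible values, $nQ'\cap\ZZ^{J^c}$. Induction on $d$ shows that $Q'$ has the required form.
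\end{proof}

\section{Identifying the law}\label{sec:law}

We now use the coordinates of Lemma \ref{split}. Let $J_1,\ldots,J_m$ be the blocks of indices, and write $k(i)=k_j$ for $i\in J_j$. Independent Bayes--Laplace sequences have the random generating polynomial
\begin{equation}\label{eq:gcirc}
g^\circ(t)=\prod_{j=1}^m\Big(1+\sum_{i\in J_j}U_i(t_i-1)\Big)^{k_j},
\end{equation}
where $U$ is uniform on $\Delta_{d_1}\times\cdots\times\Delta_{d_m}$. Lemma \ref{mellin} holds in any coordinates, and it applies to both $g$ and $g^\circ$ with the same $N$ and $\Phi$. Therefore,
\begin{equation}\label{eq:samelaw}
|g(t)|\inlaw|g^\circ(t)|
\end{equation}
for each generic $t$, and by continuity for each $t\in\RR^d$. Taking expectations for positive $t$ shows that $X_1$ is uniform on $P\cap\ZZ^d$. This proves \eqref{eq:product}. Since \eqref{eq:samelaw} concerns one point $t$ at a time, the law of $g$ remains to be found. We write $\one=(1,\ldots,1)$.

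\begin{lemma}\label{powers}
Almost surely, $g=\prod_qG_q^{\,q}$, where $q$ runs over the distinct values among $k_1,\ldots,k_m$. The polynomial $G_q$ involves only the variables $t_i$ with $k(i)=q$, has degree one in each of them, and satisfies $G_q(\one)=1$.
\end{lemma}

\begin{proof}
Fix $i$, put $q=k(i)$, and fix positive values for the variables other than $t_i$. Let $f(x)$ be the resulting polynomial in $x=t_i$. It has degree at most $q$ and nonnegative coefficients, $f(0)>0$ almost surely, and $f(1)$ is bounded below by a positive constant. Let $\Omega$ be the event that $f$ has a real root of multiplicity $q$. On this event, $f(x)=c\,(x+y)^q$ with $c,y>0$.

For a continuous $\phi\ge0$ with compact support in $(-\infty,0)$,
$$
\lim_{s\uparrow1/q}\frac{1-qs}{2}\int\phi(x)|f(x)|^{-s}\,dx=
\begin{cases}
\phi(-y)\,c^{-1/q}&\text{on }\Omega,\\
0&\text{otherwise.}
\end{cases}
$$
Lemma \ref{onevar}(i) lets us take expectations by dominated convergence. In view of \eqref{eq:samelaw}, the value of $\EXP\{\phi(-y)c^{-1/q};\Omega\}$ is the same for $g$ as for $g^\circ$. For $g^\circ$, the event $\Omega$ has probability one. Now let $\phi(x)$ increase to $1/(1-x)$, and note that $c^{-1/q}/(1+y)=f(1)^{-1/q}$. With $f^\circ$ defined from $g^\circ$ in the same way as $f$, we obtain
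$$
\EXP\{f(1)^{-1/q};\Omega\}=\EXP\{f^\circ(1)^{-1/q}\}=\EXP\{f(1)^{-1/q}\}<\infty,
$$
where the second equality uses \eqref{eq:samelaw} again. Hence $\PROB\{\Omega\}=1$.

Almost surely, this holds for all $i$ and all positive rational values of the other variables. So $D(f)$, formed with degree $q$, vanishes identically in those variables. By Lemma \ref{gauss}, exactly one irreducible factor of $g$ involves $t_i$. It has degree one in $t_i$ and multiplicity $k(i)$. Group the irreducible factors by multiplicity and normalize them at $\one$.
\end{proof}

\begin{lemma}\label{identify}
The random polynomials $g$ and $g^\circ$ have the same law.
\end{lemma}

\begin{proof}
The conditional mean $\mu=\nabla g(\one)$ is the almost sure limit of $S_n/n$, so it is uniform on $P$. We may thus define $g^\circ$ on the same probability space as $g$, by taking $U_i=\mu_i/k(i)$ in \eqref{eq:gcirc}. We show that $g=g^\circ$ almost surely.

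Fix $q$, and write $G=G_q$, $y_i=t_i-1$ and
$$
G^\circ=\prod_{j:\,k_j=q}\Big(1+\sum_{i\in J_j}U_iy_i\Big).
$$
Set $t_i=1$ whenever $k(i)\ne q$. On the positive orthant, $G=g^{1/q}$ and $G^\circ=(g^\circ)^{1/q}$. In particular, $G$ has bounded coefficients, and \eqref{eq:samelaw} yields the polynomial identities
\begin{equation}\label{eq:Gn}
\EXP\{G^n\}=\EXP\{(G^\circ)^n\},\qquad n\ge1.
\end{equation}
As polynomials in $y$, $G$ and $G^\circ$ have the same constant and linear terms. Both have total degree at most one in the variables of each block, because $G^q$ has total degree at most $q$ in them.

Suppose that $\PROB\{G\ne G^\circ\}>0$. Choose a minimal set $J$ for which the coefficient $W$ of $\prod_{i\in J}y_i$ in $G-G^\circ$ is not almost surely zero. Then $|J|\ge2$, and the elements of $J$ lie in different blocks. Setting $y_i=0$ for $i\notin J$, we have
$$
G^\circ=\prod_{i\in J}(1+U_iy_i),\qquad G=G^\circ+W\prod_{i\in J}y_i.
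$$
Compare the coefficients of $\prod_{i\in J}y_i^2$ in \eqref{eq:Gn}:
$$
n(n-1)^{|J|}\,\EXP\Big\{W\prod_{i\in J}U_i\Big\}+\binom n2\EXP\{W^2\}=0.
$$
Since $|J|\ge2$, the cases $n=2$ and $n=3$ together force $\EXP\{W^2\}=0$, a contradiction.
\end{proof}

\section{Collecting the results}\label{sec:together}

Lemma \ref{split} and \eqref{eq:samelaw} give the form of $A$, Lemma \ref{identify} gives the law of the sequence, and \eqref{eq:dirichlet} gives the converse. This completes the proof of Theorem \ref{main}. Here are some consequences. In (i)--(iii), the postulate is imposed for infinitely many $n$.

\begin{enumerate}
\item[(i)] For exchangeable scores in $\{0,\ldots,k\}$, all totals are equally likely only if the scores are conditionally i.i.d.\ binomial $(k,U)$, with $U$ uniform on $[0,1]$.
\item[(ii)] For exchangeable scores $Y_i\in\{0,\ldots,k\}$ with $k\ge3$, the possible pairs $(\sum Y_i,\sum Y_i^2)$ cannot be equally likely. Indeed, $P$ is neither a triangle nor a parallelogram.
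\item[(iii)] Consider a $2\times2\times2$ table and two of its two-way margins, the sufficient statistics for a conditional independence model. No exchangeable law makes all their possible values equally likely. Here $d=5$, and $A$ consists of eight points, all of them vertices. A set \eqref{eq:product} with eight points, all vertices, has $d\in\{3,4,7\}$.
\item[(iv)] If no change of coordinates brings $A$ into the form \eqref{eq:product}, then there is an $n$ such that no exchangeable vector $(X_1,\ldots,X_n)$ satisfies the postulate at all sizes $1,\ldots,n$. Otherwise, a diagonal argument would produce an infinite exchangeable sequence that satisfies it at every size.
\end{enumerate}

We turn to the question in Remark \ref{rem:quant}. Let $L$ be a hermitian holomorphic line bundle with positive curvature form $\omega$ over a compact complex manifold of dimension $d$. The \emph{Bergman density} of $L^n$ is $\sum_j|\sigma_j|^2$, where the $\sigma_j$ form a basis of holomorphic sections of $L^n$ that is orthonormal for the volume form $\omega^d$.

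\begin{corollary}\label{toric}
Assume that the compact manifold is toric and that the metric on $L$ is invariant under the compact torus. If the Bergman density of $L^n$ is constant for all large $n$, then the manifold is a product of projective spaces, and $\omega$ is a sum of positive multiples of their Fubini--Study forms.
\end{corollary}

\begin{proof}
Replacing $L$ by a power, we may assume that the density is constant for all $n\ge1$. Let $P$ be the smooth lattice polytope of $L$, and put $A=P\cap\ZZ^d$. We use the standard description of a toric metric \cite{Guillemin}. On the open orbit $(\CC\setminus\{0\})^d$, with $\theta_i=\log|z_i|^2$, the metric is $e^{-\kappa(\theta)}$ for a strictly convex $\kappa$. The monomials $z^x$, $x\in nP\cap\ZZ^d$, form an orthogonal basis of sections of $L^n$. The map $\mu=\nabla\kappa(\theta)$ sends the normalized volume to the uniform law on $P$.

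Let $Z_n(x)$ be the average of $e^{\langle\theta,x\rangle-n\kappa(\theta)}$ under this law, and let $N(n)=|nP\cap\ZZ^d|$. The hypothesis reads
\begin{equation}\label{eq:bergman}
e^{n\kappa(\theta)}=\sum_{x\in nP\cap\ZZ^d}\frac{e^{\langle\theta,x\rangle}}{N(n)Z_n(x)}.
\end{equation}
Draw $\mu$ uniformly from $P$. Given $\mu$, let the $X_i$ be i.i.d.\ with probabilities
$$
p_a=\frac{e^{\langle\theta,a\rangle-\kappa(\theta)}}{N(1)Z_1(a)},\qquad a\in A.
$$
Comparing coefficients in \eqref{eq:bergman} and in the $n$-th power of its case $n=1$ gives
$$
\PROB\{S_n=x\mid\mu\}=\frac{e^{\langle\theta,x\rangle-n\kappa(\theta)}}{N(n)Z_n(x)},
$$
whose average is $1/N(n)$. By Theorem \ref{main}, $P$ is a product of dilated standard simplices, and $p$ is a product of multinomial laws for almost every $\mu$. Hence $\kappa(\theta)$ differs by a constant from $\sum_jk_j\log(1+\sum_{i\in J_j}c_ie^{\theta_i})$ for some $c_i>0$. This is the potential of the asserted metric.
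\end{proof}

\section{Unbounded models and the Pearson IV family}\label{sec:line}

On an unbounded sample space, the prior must be improper, and exchangeability alone no longer determines the model. For example, every location family has flat predictive sums under the flat prior. Within natural exponential families on the line, however, \eqref{eq:pearson} has only five companions. The argument is elementary. It is the statistical form of the known fact that a regular quantization has constant scalar curvature, which follows from Lu's expansion \cite{Lu}.

Let $h$ be positive on an interval of reals or of integers with more than one point, and zero elsewhere. Consider the densities $h(x)e^{\theta x-\kappa(\theta)}$ with respect to Lebesgue or counting measure. Here $\theta$ ranges over the interior of the natural parameter set, assumed nonempty. Write $\mu=\kappa'(\theta)$ and $V(\mu)=\kappa''(\theta)$, and let $\Pi$ be a nonzero, possibly improper, prior on the interval $\mathcal M$ of means.

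\begin{proposition}\label{line}
For such a family, the following are equivalent.
\begin{enumerate}
\item[(i)] For infinitely many $n$, the prior predictive density of $S_n$ is finite and constant almost everywhere on its range.
\item[(ii)] $\Pi$ is a multiple of Lebesgue measure on $\mathcal M$, and the family is an affine image of a normal, Poisson, binomial, negative binomial, gamma or convolved hyperbolic secant family.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i), and let $n$ run over the sizes in question, the first being $n_1$. Let $K(y,\mu)$ be the Kullback--Leibler divergence of the member with mean $y$ from the member with mean $\mu$. The integral $\int e^{\theta x-n_1\kappa(\theta)}d\Pi$ is finite almost everywhere on the range of $S_{n_1}$. By convexity, it is finite for all $x\in n_1\mathcal M$. Equivalently, $\int e^{-n_1K(y,\mu)}\Pi(d\mu)<\infty$ for all $y\in\mathcal M$. In particular, $\Pi$ is locally finite.

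Let $\psi$ be smooth with support in $[a,b]\subset\mathcal M$. Outside a compact neighborhood of $[a,b]$ in $\mathcal M$, Chernoff's bound gives
$$
|\EXP\{\psi(S_n/n)\mid\mu\}|\le C\left(e^{-nK(a,\mu)}+e^{-nK(b,\mu)}\right).
$$
Both divergences are bounded away from zero there, so this region contributes an exponentially small amount to the $\Pi$-integral. Inside the neighborhood, we use Taylor's formula. This gives
$$
\int\EXP\{\psi(S_n/n)\mid\mu\}\,\Pi(d\mu)=\int\psi\,d\Pi+\frac1{2n}\int V\psi''\,d\Pi+O(n^{-3/2}).
$$
By (i), the left side equals $c_n(\int\psi(y)\,dy+O(n^{-2}))$, where $c_n$ does not depend on $\psi$. The error term comes from a Riemann sum in the lattice case. The leading terms show that $c_n\to c>0$ and $\Pi(d\mu)=c\,d\mu$. The next terms show that $V''$ equals the constant $\lim 2n(c_n-c)/c$. Morris \cite{Morris} proved that the families with $V$ of degree at most two are those in (ii).

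Conversely, under (ii), the predictive density is finite and constant for all large $n$. For the first five families, this follows from the Gaussian, gamma and beta integrals. For the sixth, it is \eqref{eq:pearson}. In the notation of that formula, the posterior is the Pearson IV law with $a=n/2$ and $s=x$, to which the generators of Devroye and Hill \cite{DH} apply.
\end{proof}

\begin{remark}
\textsc{unbounded families in higher dimensions.} These are not classified here, and they need not be products. Let each observation be $1+\text{Poisson}(\lambda)$ items, split binomially into two cells with probability $u$. Lebesgue measure on the means is $(1+\lambda)\,d\lambda\,du$. For $n$ observations, each pair of counts with total $t\ge n$ has predictive mass
$$
\frac1{t+1}\int_0^\infty(1+\lambda)\,\frac{e^{-n\lambda}(n\lambda)^{t-n}}{(t-n)!}\,d\lambda=\frac1{n^2}.
$$
This is the statistical version of the regular quantization of the Simanca metric found by Cannas Aghedu and Loi \cite{CL}. $\square$
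\end{remark}

\begin{thebibliography}{99}

\bibitem{ALZ} C.~Arezzo, A.~Loi and F.~Zuddas. On homothetic balanced metrics. \emph{Annals of Global Analysis and Geometry}, 41:473--491, 2012.

\bibitem{Bayes} T.~Bayes. An essay towards solving a problem in the doctrine of chances. \emph{Philosophical Transactions of the Royal Society of London}, 53:370--418, 1763.

\bibitem{BR} M.~Beck and S.~Robins. \emph{Computing the Continuous Discretely}. Springer, second edition, 2015.

\bibitem{BJ} H.~Blum and M.~Jonsson. Thresholds, valuations, and K-stability. \emph{Advances in Mathematics}, 365:107062, 2020.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Brion} M.~Brion. Points entiers dans les poly\`edres convexes. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 21:653--663, 1988.

\bibitem{CGR} M.~Cahen, S.~Gutt and J.~Rawnsley. Quantization of K\"ahler manifolds, I and II. \emph{Journal of Geometry and Physics}, 7:45--62, 1990, and \emph{Transactions of the American Mathematical Society}, 337:73--98, 1993.

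\bibitem{CL} F.~Cannas Aghedu and A.~Loi. The Simanca metric admits a regular quantization. \emph{Annals of Global Analysis and Geometry}, 56:583--596, 2019.

\bibitem{CCW} A.~Carbery, M.~Christ and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{Journal of the American Mathematical Society}, 12:981--1015, 1999.

\bibitem{Devroye} L.~Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.

\bibitem{DH} L.~Devroye and J.~R.~Hill. The Pearson IV distribution: Random variate generation and applications. arXiv:2605.01586, 2026.

\bibitem{Guillemin} V.~Guillemin. \emph{Moment Maps and Combinatorial Invariants of Hamiltonian $T^n$-spaces}. Birkh\"auser, 1994.

\bibitem{KW} V.~Kaibel and M.~Wolff. Simple 0/1-polytopes. \emph{European Journal of Combinatorics}, 21:139--144, 2000.

\bibitem{Khovanskii} A.~G.~Khovanskii. Newton polyhedron, Hilbert polynomial, and sums of finite sets. \emph{Functional Analysis and Its Applications}, 26:276--281, 1992.

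\bibitem{Lu} Z.~Lu. On the lower order terms of the asymptotic expansion of Tian--Yau--Zelditch. \emph{American Journal of Mathematics}, 122:235--273, 2000.

\bibitem{Morris} C.~N.~Morris. Natural exponential families with quadratic variance functions. \emph{Annals of Statistics}, 10:65--80, 1982.

\bibitem{Murray} F.~H.~Murray. Note on a scholium of Bayes. \emph{Bulletin of the American Mathematical Society}, 36:129--132, 1930.

\bibitem{Stigler} S.~M.~Stigler. Thomas Bayes's Bayesian inference. \emph{Journal of the Royal Statistical Society, Series A}, 145:250--258, 1982.

\bibitem{Zabell} S.~L.~Zabell. W.~E.~Johnson's ``sufficientness'' postulate. \emph{Annals of Statistics}, 10:1091--1099, 1982.

\end{thebibliography}

\end{document}
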